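# Forbidden Counts: A Dichotomy for Stateless Audits of MoE Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

SentinelMark-MoE audits a mixture-of-experts (MoE) backend by giving two sampled routes secret scores and dispatching the winner. If a fraction $\rho$ of rounds is altered, its score tests need order $\rho^{-2}/\log(1/\rho)$ rounds. We study how far any stateless, distribution-preserving selector can reduce this delay, with ideal keys and an auditor that observes per-expert counts.

For samplers that reach every count vector allowed by top-$k$, mask, and capacity constraints, we prove a dichotomy. Suppose that some expert's load can vary by two, or that two calls can go to any two of four experts. Then a secret set of forbidden counts catches each visible change on an active round with constant probability and never raises a false alarm. The delay is $\Theta(1/\rho)$. In every other case, a guarantee that is uniform over model sizes and hidden background traffic requires delay $\rho^{-1-\Omega(1)}$.

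We identify the optimal exponent with a Sidorenko-type counting exponent. For near-tie routing without binding capacities, the slow case with $N\ge3$ count vectors has delay $\Theta(\rho^{-N/(N-1)})$ at a fixed false-alarm level. For this adapter, the original rate is optimal only when there is a single two-way tie.

## 1 Introduction

An untrusted MoE backend may run different experts from those its router chose. SentinelMark-MoE (Anonymous, 2027) tests for this without changing the distribution of routes. Its selector favors routes with high secret scores, and its auditor watches for a shortage of high scores. The selector keeps no state, so routing groups can be served independently.

This evidence accumulates slowly. Honest execution can produce every score, so the auditor must tell two nearby distributions apart. The reported detection probability under 5% rerouting is about 21% after 2,048 informative rounds. That paper gives upper bounds on delay but no lower bound.

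We ask: *which routing choices let a stateless auditor catch a backend after a bounded number of changes?* Entropy does not decide the answer. Let one token choose uniformly between experts $a$ and $b$, and another independently between $c$ and $d$. There are four equally likely count vectors, and the best delay guarantee that is uniform in model size has order $\rho^{-4/3}$. Now let the second token choose between $a$ and $c$. There are still four equally likely count vectors, but the delay has order $1/\rho$, and false alarms can be eliminated.

We make four contributions, all for stateless selectors, count observations, and ideal keys:

- We construct an audit with no false alarms that uses either of two small configurations of count vectors (Theorem 3.1).
- We characterize the optimal size-uniform delay exponent of every finitely supported sampler. The lower bound covers all selectors in this model and all stopping rules (Theorem 3.2).
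- We show that, under top-$k$, mask, and capacity constraints, our two configurations are the only ways to reach delay $O(1/\rho)$ uniformly in size (Theorem 3.3).
- We determine that delay up to constants for near-tie routing without binding capacities (Theorem 3.4).

## 2 Problem, Scope, and Related Work

**Feasible routing.** An *instance* has $T_0$ tokens and $n$ experts. A feasible assignment gives each token $k$ distinct experts allowed by its mask, and gives expert $e$ at most $C_e$ tokens. The *view* of an assignment is its vector of per-expert counts. A sampler $\mathcal D$ induces a law $\mu$ on views. Its support $S\subset\mathbb Z^n$ is the *pattern*. We assume $N=|S|\ge2$ and write $\mu_{\min}=\min_{x\in S}\mu(x)$. The sampler is *full* if $S$ contains the view of every feasible assignment.

In each round, the instance occurs inside a larger routing group with $E\ge n$ experts. A *placement* consists of an injection $\iota:[n]\to[E]$ and the count vector $w$ of any number of additional tokens with fixed routes. The possible views are then $w+\iota(S)$. Capacities refer to the room left by those tokens. The selector and backend know the placement. The auditor knows neither the placement nor the absolute capacities.

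**Observation and attacker.** A trusted counter reports the executed view. An incorrect total is trivially detected, so we consider only views with the correct total. A *rate-$\rho$ backend* attacks each round independently with probability $\rho$. On an attacked round it replaces the selected view with a different one. The replacement may depend on the past, the placement, and the selected assignment, but the backend has no other access to the current key.

**Stateless audits.** Each round has a fresh independent key, shared by the selector and auditor. The selector uses only this key, the round index, the current placement, and fresh randomness. Averaged over the key, its assignment must have exactly the placed law $\mathcal D$. The auditor may apply any stopping rule to the keys and executed views. Computation is unrestricted.

This class contains SentinelMark-MoE. Its informative-pair bit has the same law under every placement, so that bit can be drawn first and included in the key. We exclude receipts that depend on the selected view, since a keyed hash of that view would already authenticate it (Wegman & Carter, 1981).

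An audit has *level $\alpha$* if, for every sequence of placements, honest execution causes an alarm with probability at most $\alpha$. Let $\Delta_E(\rho,\alpha)$ be the infimum, over level-$\alpha$ audits, of the worst expected alarm time over placements and rate-$\rho$ backends. The *size-uniform delay* is
$$\Delta(\rho,\alpha)=\sup_{E\ge n}\Delta_E(\rho,\alpha).$$

**Related audits.** Score-based selection also underlies tournament and best-of-many watermarks (Dathathri et al., 2024; Bahri & Wieting, 2024). Secret forbidden outputs appear in the hard red list of Kirchenbauer et al. (2023), which changes the output distribution. These works test whether a mark is present. We know of no earlier lower bound that covers all stateless route audits.

**Related combinatorics.** Our determinant test is the daisy-free construction of Ellis, Ivan & Leader (2024), lifted from sets to counts. Their paper also records a dichotomy of Johnson and Alon for graph patterns, according to whether the chromatic number is at least four. Our dichotomy concerns translates of integer patterns arising from routing constraints. Duals of daisy patterns are considered in arXiv:2612.21140.

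The quadratic test follows the classical use of quadratic phases to obstruct recurrence (Furstenberg, 1981). Our counting exponent adapts the Sidorenko exponent of a hypergraph (Nie & Spiro, 2023). We bound it by convexity, as in Erdős (1964), and amplify examples by products, as in Conlon, Lee & Sidorenko (2024). The checksum used for finite $E$ comes from Graham & Sloane (1980).

## 3 Method and Guarantees

Write $\mathbf e_a$ for the unit vector of expert $a$. A *challenge set* is a set of views of either of the following forms.

- A *rhombus* is $\{c,\ c+d,\ c+d',\ c+d+d'\}$, where $d=\mathbf e_a-\mathbf e_b$, $d'=\mathbf e_a-\mathbf e_{b'}$, and $b,b'\ne a$. We allow $b=b'$, which leaves three points.
- An *octahedron* is $\{c+\mathbf e_a+\mathbf e_b: a,b\in U,\ a\ne b\}$, where $|U|=4$.

The key defines two sets of views. First, draw $h_0,\dots,h_E$ independently and uniformly from $\mathbb R/\mathbb Z$, and let
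$$F_{\rm quad}=\Big\{c:\ h_0+\sum_e h_ec_e+\tfrac16\sum_e c_e^2\in[0,\tfrac16)\pmod 1\Big\}.\tag{1}$$
Second, let $m$ be the total number of expert calls. Draw independent uniform vectors $v_{e,i}\in\mathbb F_2^m$, and let
$$F_{\rm det}=\big\{c:\ (v_{e,i})_{e\in[E],\,1\le i\le c_e}\text{ is a basis of }\mathbb F_2^m\big\}.\tag{2}$$
Each set contains any given view with constant probability. However, $F_{\rm quad}$ never contains a whole rhombus, and $F_{\rm det}$ never contains a whole octahedron. The selector therefore always has a permitted choice, wherever the tie occurs.

**Algorithm 1: Selection with forbidden counts**

*Require:* a placed view law $\mu\ge\lambda\nu$, where $\nu$ is a mixture of uniform laws on challenge sets.

1. Draw $J\sim\mathrm{Bernoulli}(\lambda)$. The round is *active* if $J=1$.
2. If $J=1$, draw a challenge set $\Gamma$ from the mixture. Choose $X$ uniformly from $\Gamma\setminus F_{\rm quad}$ for a rhombus, or from $\Gamma\setminus F_{\rm det}$ for an octahedron.
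3. If $J=0$, draw $X$ from $(\mu-\lambda\nu)/(1-\lambda)$.
4. Dispatch an assignment drawn from $\mathcal D$ conditioned on view $X$.
5. The auditor raises an alarm if $J=1$ and the executed view lies in $F_{\rm quad}\cap F_{\rm det}$.

If $\lambda$ is public, $J$ is part of the key and no receipt is needed. If the sampler varies between rounds, the selector can release $J$ after execution, as SentinelMark-MoE does.

### 3.1 Main theoretical results

**Theorem 3.1 (Detection without false alarms).** *Algorithm 1 preserves $\mathcal D$ exactly and never raises an alarm under honest execution. On an active round, given the past and the selected assignment, any change of view triggers an alarm with probability at least $1/42$. If only one kind of challenge set is used, testing only its forbidden set raises this bound to $5/36$.*

For the remaining results we need a counting exponent. Take a finite abelian group $G$, a law $\omega$ on $G$, and a set $F\subseteq G$ of density $r$. Draw $z$ uniformly from $G$ and $g_1,\dots,g_n$ from $\omega$, all independently. Put
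$$t_S(F,\omega)=\mathbb P\Big[z+\sum_i s_ig_i\in F\text{ for every }s\in S\Big].\tag{3}$$
Let $\sigma(S)$ be the least $M$ such that $t_S(F,\omega)\ge r^M$ for all $G,\omega,F$. Set $\sigma(S)=\infty$ if there is no such $M$. Also define
$$\kappa_2(\rho)=\rho^2\log(1/\rho),\qquad \kappa_M(\rho)=\rho^{M/(M-1)}\quad(M>2).$$
Below, $0\le\alpha\le1/16$, $\log(1/0)=\infty$, and $\rho$ is sufficiently small. Constants may depend on the instance, its sampler, and $M$, but not on $E$, $\rho$, or $\alpha$.

**Theorem 3.2 (The optimal delay exponent).** *Every pattern has $\sigma=\sigma(S)\ge N$. For every finite $M\ge\sigma$,*
$$\Delta_E(\rho,\alpha)\ \ge\ c\,\min\Big\{\frac{E^{1/(M-1)}}{\rho},\ \frac{\log(1/\alpha)}{\kappa_M(\rho)}\Big\}.\tag{4}$$
*For fixed $\alpha>0$,*
$$\Delta(\rho,\alpha)=\rho^{-\sigma/(\sigma-1)+o(1)}\qquad(\rho\to0),\tag{5}$$
*where $\sigma/(\sigma-1)$ means $1$ if $\sigma=\infty$. If $\sigma=N$, then $\Delta(\rho,\alpha)=\Theta(\log(1/\alpha)/\kappa_N(\rho))$.*

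**Theorem 3.3 (Dichotomy for routing constraints).** *Let $\mathcal D$ be a full sampler for an instance with arbitrary masks and capacities.*

1. *If some expert's count varies by at least two over $S$, or $S$ contains an octahedron, then $S$ contains a challenge set. Even for $\alpha=0$,*
$$\frac{1-\alpha}{\rho}\le\Delta(\rho,\alpha)\le\frac{3}{\mu_{\min}\,\rho}.$$
2. *Otherwise $\sigma(S)\le2^n$. Consequently $\Delta(\rho,0)=\infty$ and*
$$\Delta(\rho,\alpha)\ge c\,\rho^{-1-1/(2^n-1)}\log(1/\alpha).$$

In a *near-tie instance*, capacities do not bind. Token $i$ has some fixed experts and chooses the remaining $k_i$ from a set $U_i$, where $1\le k_i<|U_i|$.

**Theorem 3.4 (Tight rates for near-tie routing).** *Consider a sampler that gives positive probability to every choice in a near-tie instance. If two sets $U_i$ intersect, or $2\le k_i\le|U_i|-2$ for some $i$, then $\Delta(\rho,\alpha)=\Theta(1/\rho)$. Otherwise $\sigma=N=\prod_i|U_i|$ and*
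$$\Delta(\rho,\alpha)=\Theta\big(\log(1/\alpha)/\kappa_N(\rho)\big).$$
*For a single two-way tie and every $E\ge n$,*
$$\Delta_E(\rho,\alpha)=\Theta\Big(\min\Big\{\frac E\rho,\ \frac{\log(1/\alpha)}{\rho^2\log(1/\rho)}\Big\}\Big).\tag{6}$$

Appendix A contains the proofs.

## 4 Evaluation

The comparisons below follow from the theorems. We ran no experiments.

### 4.1 Ties of equal entropy have different delays

**Table 1: Optimal size-uniform delay at fixed $\alpha>0$.**

| Routing choices | Views | Order of delay |
|---|---|---|
| One token chooses 1 of 2 | 2 | $\rho^{-2}/\log(1/\rho)$ |
| One token chooses 1 or 2 of 3 | 3 | $\rho^{-3/2}$ |
| Two tokens choose from $\{a,b\}$ and $\{c,d\}$ | 4 | $\rho^{-4/3}$ |
| Two tokens choose from $\{a,b\}$ and $\{a,c\}$ | 4 | $\rho^{-1}$, no false alarms |
| One token chooses 1 of 6 | 6 | $\rho^{-6/5}$ |
| One token chooses 2 of 4 | 6 | $\rho^{-1}$, no false alarms |

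Against fresh replacement views, any detector that reads only SentinelMark-MoE's score and informative-pair bit needs order at least $\rho^{-2}/\log(1/\rho)$ rounds in every row (Section A.3). With continuous scores, its selection rule attains the first row.

One unit of capacity can change the exponent. If expert $a$ in the fourth row has room for only one token, the pattern becomes that of choosing 2 of 3. The delay then rises to order $\rho^{-3/2}$.

### 4.2 Explicit bounds for active rounds

Suppose tokens choose independently and uniformly. We may take $\lambda=1$ in Algorithm 1 if two tokens have two-way ties sharing exactly one expert: conditioning on the other tokens leaves a uniform rhombus. We may also take $\lambda=1$ if some token has $2\le k_i\le|U_i|-2$. By symmetry, its choice is a mixture of uniform octahedra.

In either case, Theorem 3.1 gives expected delay at most 72 active rounds at 10% rerouting, and at most 144 at 5%. SentinelMark-MoE reports a median of about 1,100 active rounds in its main 10% setting. Our active rounds require more structure, so these figures do not compare raw traffic on its workloads.

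## 5 Discussion

The dichotomy suggests that an adapter designed for auditing should let ties overlap. Two two-way ties that share an expert have a better size-uniform exponent than any fixed number of disjoint two-way ties.

The results have limits. Algorithm 1 reads the tie structure, whereas the original selector needs only two samples. Count-preserving changes remain invisible. The lower bounds use large groups with hidden background counts, and (4) shows that they also need many experts. Small groups can behave differently: for one token with a single spare expert, the relevant forbidden families are those studied by Pikhurko, Yang & Zhu (2026). Finally, when capacities bind in the slow case, we prove only $N\le\sigma\le2^n$. Whether $\sigma=N$ always holds there is left open.

## 6 Conclusion

For stateless audits of expert counts, the arrangement of the feasible counts determines the size-uniform delay exponent. A rhombus or an octahedron permits detection after a bounded expected number of changes, with no false alarms. Under top-$k$, mask, and capacity constraints, every full sampler without either configuration is polynomially slower.

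## References

- Anonymous. SentinelMark-MoE: Secret challenges for auditing MoE execution. ICLR submission, 2027.
- *A note on the Turán density of daisies.* arXiv:2612.21140, 2026.
- D. Bahri and J. Wieting. A watermark for black-box language models. arXiv:2410.02099, 2024.
- R. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.
- T. Brylawski. A combinatorial model for series-parallel networks. *Trans. AMS*, 1971.
- D. Conlon, J. Lee, and A. Sidorenko. Extremal numbers and Sidorenko's conjecture. *IMRN*, 2024.
- S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.
- D. Ellis, M.-R. Ivan, and I. Leader. Turán densities for daisies and hypercubes. arXiv:2401.16289, 2024.
- P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.
- H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory.* Princeton, 1981.
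- R. Graham and N. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inf. Theory*, 1980.
- J. Kirchenbauer et al. A watermark for large language models. *ICML*, 2023.
- J. Nie and S. Spiro. Sidorenko hypergraphs and random Turán numbers. Preprint, 2023.
- J. Oxley. *Matroid Theory*, second edition. Oxford, 2011.
- O. Pikhurko, J. Yang, and X. Zhu. Turán densities of hypergraph augmentations. arXiv:2610.11757, 2026.
- M. Wegman and J. Carter. New hash functions and their use in authentication and set equality. *JCSS*, 1981.

## A Complete Proofs

### A.1 Selection and stopping

**Lemma A.1.** *Let the key define a random set $F$ with $\mathbb P[x\notin F,\ y\in F]\ge\delta$ for all distinct views $x,y$. Fix a finite set $\Gamma$ of views. Choose $X$ uniformly from $\Gamma\setminus F$, or from $\Gamma$ if $\Gamma\subseteq F$, and let $\nu$ be its law.*

1. *We have $\mathbb P[X\in F]=\mathbb P[\Gamma\subseteq F]$.*
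2. *Any replacement chosen by the backend lies in $F$ with probability at least $\delta$. If $\nu$ is uniform, this also holds given the selected assignment.*
3. *Suppose $\mu\ge\lambda\nu$. Using this choice on active rounds, with steps 1, 3, and 4 of Algorithm 1, preserves $\mathcal D$. If $\Gamma$ lies in the placed pattern, $\lambda=\mu_{\min}$ is admissible.*

*Proof.* Part 1 follows from the rule. For $x\in\Gamma$ and $y\ne x$,
$$\mathbb P[X=x,\ y\in F]\ge\frac{\mathbb P[x\notin F,\ y\in F]}{|\Gamma|}\ge\frac{\delta}{|\Gamma|}.$$
Given $X$ and the past, the assignment and the replacement are independent of $F$. Average over the replacement, and then either sum over $x$ or divide by $\nu(x)=1/|\Gamma|$. This proves part 2.

In part 3, the view has law $\lambda\nu+(\mu-\lambda\nu)=\mu$, and the assignment has the correct law given its view. The last claim holds because $\nu\le1$. ∎

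We will also use *thinning*. Suppose each view lies in a random set $F_0$ with probability $r$. Keep each member independently with probability $1/2$, using coins from the key. The resulting set satisfies the lemma with $\delta=r/4$.

**Lemma A.2.** *Suppose positive factors have conditional mean at most one under honest execution. Suppose their logarithms are bounded below, are at most $\log2$, and have conditional mean at least $\kappa>0$ under attack. Raising an alarm when their product reaches $1/\alpha$ gives level $\alpha$ and expected delay at most $\log(2/\alpha)/\kappa$.*

*Proof.* This is the standard argument, also used by Anonymous (2027). Ville's inequality gives the level. At time $\tau\wedge H$, the log product is at most $\log(2/\alpha)$ and has mean at least $\kappa\,\mathbb E[\tau\wedge H]$. Let $H\to\infty$. ∎

Every audit also satisfies
$$\mathbb E\tau\ge(1-\alpha)/\rho.\tag{7}$$
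Indeed, with probability $(1-\rho)^H$ the first $H$ rounds are honest. Hence $\mathbb P[\tau>H]\ge(1-\alpha)(1-\rho)^H$, and we sum over $H\ge0$.

### A.2 Proof of Theorem 3.1

**Rhombi.** Let $\varphi(c)$ be the phase in (1). Since $\langle d,d'\rangle\in\{1,2\}$,
$$\varphi(c+d+d')-\varphi(c+d)-\varphi(c+d')+\varphi(c)=\tfrac13\langle d,d'\rangle\equiv\pm\tfrac13\pmod1.$$
If all four phases lay in $[0,1/6)$, their alternating sum would lie in $(-1/3,1/3)$. Thus no rhombus is contained in $F_{\rm quad}$.

The phases of affinely independent integer points are independent and uniform, because every nontrivial character of their joint law has mean zero. Any two distinct views are affinely independent, so Lemma A.1 applies with $\delta=\frac56\cdot\frac16=\frac5{36}$.

Every proper subset $A$ of a rhombus $\Gamma$ is affinely independent, including when $|\Gamma|=3$. Hence $\mathbb P[A\subseteq F_{\rm quad}]=6^{-|A|}$ for proper subsets, and this probability is zero for $A=\Gamma$. By inclusion–exclusion, the law of $\Gamma\cap F_{\rm quad}$ is invariant under all permutations of $\Gamma$. The selected view is therefore uniform on $\Gamma$.

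**Octahedra.** The six lists of vectors in (2) share $m-2$ vectors. Each adds two of the four vectors $v_{a,c_a+1}$, $a\in U$. If the shared vectors are dependent, no list is a basis. Otherwise the quotient by their span is $\mathbb F_2^2$, which has only three nonzero elements. Among the four images, one is zero or two coincide, so some list is not a basis.

Permuting the four independent vectors acts transitively on the six views. The selected view is therefore uniform.

A given view $y$ lies in $F_{\rm det}$ with probability $\prod_{i=1}^m(1-2^{-i})>0.288$. A different view $x$ with the same total uses a vector that $y$ does not use. Given all other vectors, the list for $x$ is a basis with probability at most $1/2$. Lemma A.1 thus applies with $\delta=0.144>5/36$.

**Combining the tests.** Average over $\Gamma$, which is independent of both forbidden sets. The active view has law $\nu$, so $\mathcal D$ is preserved as in Lemma A.1. It avoids $F_{\rm quad}\cap F_{\rm det}$, so there are no false alarms.

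Given $\Gamma$, the forbidden set that the selector did not use is independent of the selection and of the other set. The detection probability is therefore at least
$$\min\{\tfrac5{36}\cdot0.288,\ 0.144\cdot\tfrac16\}>\tfrac1{42}.\qquad∎$$

### A.3 Proof of Theorem 3.2: lower bounds

**The bound $\sigma\ge N$.** Take $G=\mathbb Z_p$ for a large prime $p$, let $\omega$ be uniform, and choose $F$ uniformly among sets of size $\lfloor p/2\rfloor$. The $N$ points in (3) are distinct with probability $1-o(1)$. Thus some $F$ has $t_S\le2^{-N}+o(1)$ and $r=1/2-o(1)$. It follows that $\sigma\ge N$.

To prove (4), fix a level-$\alpha$ audit with finite worst-case delay $D$, and put $H=\lfloor4D\rfloor$. By Markov's inequality, it stops by round $H$ with probability at least $3/4$ against every rate-$\rho$ backend.

**A hard workload.** Fix a large integer $L$ and a multiple $B\ge EL$ of $k$. Independently in each round, choose a uniform injection $\iota$ and a uniform $z\in\{0,\dots,L-1\}^{E-1}$. Use the background
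$$w=\Big(B+z_1,\ \dots,\ B+z_{E-1},\ B-\sum_e z_e\Big).$$
Since $N\ge2$, we have $E>k$, so every entry lies between $0$ and $T'=EB/k$. List the expert calls with equal experts adjacent, and deal them cyclically to $T'$ tokens. Each token receives $k$ distinct experts, so $w$ is a valid background.

On an attacked round, the backend draws an independent placement and executes a fixed assignment of the instance at that placement. If this gives the selected view, it uses any other view instead.

**Reduction to a group.** A view is determined by its first $E-1$ coordinates. Subtract $B$ from them and reduce modulo $L$, obtaining an element of $G=\mathbb Z_L^{E-1}$.

Define an ideal experiment in which the auditor receives the view represented by this residue in $\{0,\dots,L-1\}^{E-1}$. On attacked rounds, the residue is uniform and independent of everything else. The real and ideal experiments can be coupled to differ only when a coordinate wraps around or the replacement coincides with the selected view. The probability of this in one round is at most some $\eta_L$ that tends to zero as $L\to\infty$.

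**Honest views cannot avoid a large set.** Let $\mathsf U$ be uniform measure on $G$. Fix a round and its key, and let $f$ be the density of the honest residue with respect to $\mathsf U$. Put $\varepsilon=n^2/(2E)$.

Let $\omega$ be uniform on the images in $G$ of the $E$ unit vectors. In (3), the $n$ sampled experts repeat with probability at most $\varepsilon$. Given any choice of experts, all points lie in $F$ with probability at most $r=\mathsf U(F)$. An injectively placed pattern therefore lies entirely in $F$ with probability at least $r^M-\varepsilon r$. Whenever it does, so does the selected view. Hence
$$\int_F f\,d\mathsf U\ge r^M-\varepsilon r.$$
Taking $F=\{f\le s\}$, whose integral is at most $sr$, gives
$$\mathsf U\{f\le s\}\le(s+\varepsilon)^{1/(M-1)}.\tag{8}$$

**Evidence per round.** For the analysis only, cancel each attack whose replacement lies in $\{f\le\varepsilon\}$. By (8), this affects a round with probability at most
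$$\zeta=\rho(2\varepsilon)^{1/(M-1)}.$$
The resulting density is $q=(1-\rho')f+\rho\mathbf 1\{f>\varepsilon\}$, where $\rho'=\rho\,\mathsf U\{f>\varepsilon\}$. Since $\int f\log(q/f)\,d\mathsf U\le0$,
$$\mathrm{KL}(q\|f)\le\rho\int_{f>\varepsilon}\log\Big(1+\frac\rho f\Big)d\mathsf U\le\rho\int_0^1\log\Big(1+\frac{2\rho}{u^{M-1}}\Big)du\le C\kappa_M(\rho).\tag{9}$$
The middle inequality follows by comparing level sets, because (8) gives $\mathsf U\{\varepsilon<f\le s\}\le(2s)^{1/(M-1)}$ for all $s>0$. For the last inequality, integrate directly when $M=2$. When $M>2$, substitute $u=(2\rho)^{1/(M-1)}v$ and use $\int_0^\infty\log(1+v^{1-M})\,dv<\infty$.

**Delay.** If $H\zeta>1/8$, then
$$D\ge\frac H4\ge\frac{(E/n^2)^{1/(M-1)}}{32\rho}.$$
Otherwise, for large $L$, the event $\{\tau\le H\}$ has probability at least $3/4-H\zeta-H\eta_L\ge1/2$ in the modified ideal experiment. Its probability in the honest ideal experiment is at most $\alpha+H\eta_L$.

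Rounds are independent in both experiments, the keys have the same law, and (9) holds for every key. Data processing gives
$$HC\kappa_M(\rho)\ge\tfrac12\log\frac1{\alpha+H\eta_L}-\log2.$$
Let $L\to\infty$. Since $\alpha\le1/16$, the limit of the right side is at least $\frac14\log(1/\alpha)$. This proves (4). ∎

**The original score tests.** Under SentinelMark-MoE with score range $R$, the winning score $i$ has mass $(2i+1)/R^2$. Spread this mass uniformly over $[i/R,(i+1)/R)$. The resulting density satisfies $f(u)\ge u$, while a fresh replacement has density one. On inactive rounds both laws are uniform. As in (9), the divergence per round is at most $\rho\int_0^1\log(1+\rho/u)\,du=O(\kappa_2(\rho))$. The same data-processing step gives the bound used in Section 4.1.

### A.4 Proof of Theorem 3.2: upper bounds

**Every pattern.** Fix $1<M<\sigma$. There are $G,\omega,F$ with $0<r<1$ and $t_S(F,\omega)<r^M$. From the key, draw a uniform $z\in G$ and independent $g_1,\dots,g_E\sim\omega$. Mark a view $c$ if $z+\sum_e c_eg_e\in F$.

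Each view is marked with probability $r$. Any placed pattern is entirely marked with probability $t_S(F,\omega)$, because its background is absorbed into the uniform shift.

Let $j$ be the least integer with $r^{j(M-1)}\le\rho/32$. Intersect $j$ independent marked sets and thin the result. Apply Lemma A.1 to the whole placed pattern, with $\lambda=\mu_{\min}$. Call a round a *hit* if it is active and its executed view lies in the thinned set.

Under attack, a hit has conditional probability at least $\beta=\lambda\rho r^j/4$. Under honest execution, it has probability at most $\lambda r^{jM}\le\beta/8$. The factor $2^{\mathbf 1\{\text{hit}\}}e^{-\beta/8}$ therefore has honest mean at most one. Its logarithm has mean at least $\beta(\log2-1/8)\ge\beta/2$ under attack.

Minimality of $j$ gives $r^j\ge r(\rho/32)^{1/(M-1)}$. Lemma A.2 now yields
$$\Delta(\rho,\alpha)=O\big(\rho^{-M/(M-1)}\log(1/\alpha)\big).$$
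Letting $M\uparrow\sigma$ proves the upper bound in (5). The lower bound follows from (4) as $E\to\infty$ when $\sigma$ is finite, and from (7) otherwise.

**The rate $\kappa_N$.** Give all views independent uniform scores. On active rounds, select the highest-scoring view in the placed pattern. The winner is uniform, so $\lambda=\mu_{\min}$ again permits exact preservation. Its score has density $f(u)=Nu^{N-1}$. Define
$$g=\min\{1/f,\ 1/\rho\},\qquad V=\int_0^1g,\qquad m_0=\int_0^1fg\le1.$$
Use the factor $1+\rho(g(u)-m_0)/10$ on active rounds and the factor one otherwise. These factors lie in $[0.9,1.1]$ and have honest mean one.

Given the winner's identity, a replacement outside the pattern has a uniform score. A replacement inside it has a stochastically smaller score. Since $g$ is nonincreasing, the expected log factor on an active round is at least its value under the density $q=(1-\rho)f+\rho$. Using $fg\le1$ and $\rho g\le1$,
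$$\mathbb E_q[g-m_0]\ge\rho(V-1),\qquad \mathbb E_q[(g-m_0)^2]\le2V+1.$$
For $V\ge2$, the inequality $\log(1+x)\ge x-x^2$ on $x\ge-1/2$ gives mean log growth at least $\lambda\rho^2V/40$ per round.

If $N=2$, then $V\ge\frac12\log(2/\rho)$. If $N\ge3$, then $V\ge\rho^{-1}(\rho/N)^{1/(N-1)}$. Thus $V\ge2$ and $\rho^2V\ge c\kappa_N(\rho)$ for small $\rho$. By Lemma A.2,
$$\Delta(\rho,\alpha)=O\big(\log(1/\alpha)/\kappa_N(\rho)\big).\tag{10}$$
This matches (4) when $\sigma=N$. ∎

### A.5 Proof of Theorem 3.3

We use three classical facts, all treated in Oxley (2011).

- **(F1)** If $B,B'$ are bases of a matroid and $a\in B\setminus B'$, there is $b\in B'\setminus B$ such that $B-a+b$ and $B'-b+a$ are bases (Brualdi, 1969).
- **(F2)** In a directed graph with designated sources and targets, the target sets that can be linked from the sources by vertex-disjoint paths are the independent sets of a matroid, called a gammoid. Minors of gammoids are gammoids, and $M(K_4)$ is not a gammoid.
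- **(F3)** A matroid with no $U_{2,4}$ or $M(K_4)$ minor is a direct sum of series–parallel matroids (Brylawski, 1971). If nonempty, it has a loop, a coloop, a parallel pair, or a series pair. This class is closed under minors and duality.

**The routing matroid.** Create $k$ sources for each token, one vertex for each allowed token–expert pair, and targets $(e,1),\dots,(e,C_e)$ for each expert. Connect each source to its token's pair vertices. Connect each pair vertex to its expert's targets.

A family of $kT_0$ vertex-disjoint paths gives a feasible assignment, and every feasible assignment arises this way. Targets of the same expert are interchangeable. Since the sampler is full, a target set is a basis of this gammoid exactly when its count vector lies in $S$.

Apply (F1) to bases of the form $\{(e,i):i\le x_e\}$. For $x,y\in S$ with $x_a>y_a$, we obtain an expert $b$ with $x_b<y_b$ such that
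$$x-\mathbf e_a+\mathbf e_b\in S,\qquad y+\mathbf e_a-\mathbf e_b\in S.\tag{11}$$

**Part 1.** Suppose $x_a\ge y_a+2$. Applying (11) twice gives $y''=y+2\mathbf e_a-\mathbf e_b-\mathbf e_{b'}\in S$ for some $b,b'\ne a$. Now apply (11) to $y''$ and $y$ at coordinate $a$. The exchanged expert is $b$ or $b'$. Either choice shows that both $y+\mathbf e_a-\mathbf e_b$ and $y+\mathbf e_a-\mathbf e_{b'}$ lie in $S$. Hence $S$ contains a rhombus.

Under either hypothesis, $S$ thus contains a challenge set. It has at least three points, so Algorithm 1 can use its placed copy with $\lambda=3\mu_{\min}$. Theorem 3.1 gives delay at most $36/(5\lambda\rho)\le3/(\mu_{\min}\rho)$. The lower bound is (7).

**Part 2.** Put $\ell_e=\min_{x\in S}x_e$, so that $S-\ell\subseteq\{0,1\}^n$. Contract the targets $(e,i)$ with $i\le\ell_e$ and delete those with $i>\ell_e+1$. The result is a gammoid $\mathcal M$ on at most $n$ elements, whose bases have indicator vectors $S-\ell$.

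Any minor can be obtained by contracting an independent set and deleting a coindependent set. A $U_{2,4}$ minor would therefore give six bases consisting of a common set together with each pair from four further elements. These form an octahedron, which is excluded. By (F2), $\mathcal M$ has no $M(K_4)$ minor either, so (F3) applies.

Write $\sigma(\mathcal M)$ for the exponent of its basis vectors. Translating a pattern leaves (3) unchanged, because $z$ is uniform. Negating a pattern amounts to reflecting $\omega$. Thus $\sigma(S)=\sigma(\mathcal M)=\sigma(\mathcal M^*)$, and removing a loop or coloop leaves $\sigma$ unchanged.

Suppose $a,b$ are parallel. The bases of $\mathcal M$ are those of $\mathcal M\setminus b$, together with their images under replacing $a$ by $b$. Condition on $z$ and all labels other than $g_a,g_b$. Let $A(g)$ indicate that all points of the copy of $\mathcal M\setminus b$ lie in $F$ when $a$ has label $g$. Then
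$$t_{\mathcal M}=\mathbb E[A(g_a)A(g_b)]=\mathbb E\big[(\mathbb E_gA(g))^2\big]\ge t_{\mathcal M\setminus b}^{\,2}.$$
Hence $\sigma(\mathcal M)\le2\sigma(\mathcal M\setminus b)$. A series pair is a parallel pair of the dual, so it gives the same reduction.

The empty matroid has $\sigma=1$. Induction using (F3) gives $\sigma(S)\le2^n$. Apply (4) with $M=2^n$ and let $E\to\infty$. ∎

### A.6 Proof of Theorem 3.4

If two sets $U_i$ share an expert $a$, each of the two tokens has a choice that omits $a$ and can swap one of its chosen experts for $a$. These two swaps form a rhombus. If $2\le k_i\le|U_i|-2$, fix $k_i-2$ experts of $U_i$ and choose two from four others. This gives an octahedron. In both cases, Theorem 3.1 and (7) give delay $\Theta(1/\rho)$.

Otherwise the sets $U_i$ are disjoint, and each token either selects one member of its set or omits one. Up to translation, $S$ is the sum of the sets $\{\epsilon_i\mathbf e_a:a\in U_i\}$, with signs $\epsilon_i\in\{1,-1\}$. In particular, $N=\prod_i|U_i|$.

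Let $S'$ be the sum of the earlier terms, and add one term with set $U$ and sign $\epsilon$. Let $A(z)$ indicate that the copy of $S'$ with shift $z$ lies in $F$. The labels in $U$ are independent of those used by $S'$. By Jensen's inequality,
$$t_{S'+\{\epsilon\mathbf e_a:\,a\in U\}}=\mathbb E\big[(\mathbb E_gA(z+\epsilon g))^{|U|}\big]\ge t_{S'}^{\,|U|}.$$
Starting from $t_{\{0\}}=r$ gives $t_S\ge r^N$. Thus $\sigma=N$, and Theorem 3.2 gives the stated rate.

For a single two-way tie, (4) with $M=2$ is the lower bound in (6), and (10) supplies one of the two upper bounds. For the other, draw $h$ uniformly from $\mathbb Z_E$ and take
$$F_0=\Big\{c:\ h+\sum_{e=1}^E e\,c_e\equiv0\pmod E\Big\}.$$
The two possible views differ by $\mathbf e_a-\mathbf e_b$ with $a\ne b$, so they never both lie in $F_0$. Each view lies in $F_0$ with probability $1/E$. After thinning, Lemma A.1 gives an audit with no false alarms and expected delay at most $4E/(\mu_{\min}\rho)$. ∎
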